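\documentclass{article}

\usepackage[margin=1.15in]{geometry}
\usepackage{times}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{booktabs,enumitem}
\usepackage[round]{natbib}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\simplex}{\Delta_m}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\TC}{\mathrm{TC}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\inner}[2]{\left\langle #1,#2\right\rangle}
\newcommand{\norm}[1]{\left\lVert #1\right\rVert}
\newcommand{\trans}{^{\mathsf T}}

\title{Plan-KL Geometry from a Supporting Plane:\\A Short Proof for Tangent-Centered Sinkhorn DRO}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Subtracting a tangent plane from the entropic transport cost produces a discrepancy whose balls, used in distributionally robust optimization (DRO), are centered exactly at the nominal law. The main structural theorem of \citet{guo2026} identifies this discrepancy with a relative entropy between two optimal plans. Existing derivations depend on dual potentials for the optimal plans, and hence on a matrix scaling theorem. We prove the full theorem without that input. We form a Gibbs plan from the slope that already appears in the definition, expand one logarithm, and substitute three plans into the result. The argument has no dual problem, no Legendre transform, and no differentiation, and it treats interior and boundary marginals together. Sinkhorn's scaling theorem and the gradient formula for the entropic cost come out as consequences.
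\end{abstract}

\section{Introduction}

Entropic optimal transport (OT) supplies DRO with ambiguity sets that are convex and easy to optimize over \citep{cuturi2013,wang2025}. Its drawback is that the transport cost to a nominal law $p$ is usually smallest at some law other than $p$. \citet{guo2026} corrects this by removing the tangent plane at $p$, and shows that what remains is a Kullback--Leibler (KL) divergence between couplings.

The setting is a finite support, a cost matrix $C$, and a temperature $\gamma>0$. With $p$ fixed, put
\begin{equation}\label{eq:F}
J(\Pi)=\inner{C}{\Pi}+\gamma\sum_{j,i}\Pi_{ji}(\log\Pi_{ji}-1),
\qquad
F(q)=\min_{\Pi\ge0,\ \Pi\one=q,\ \Pi\trans\one=p}J(\Pi),
\end{equation}
and let $\Pi^q$ attain the minimum. The theorem says that the Bregman remainder $B_F(q,r)$ equals $\gamma\KL(\Pi^q\Vert\Pi^r)$. Guo's proof derives a semi-dual problem, invokes Sinkhorn scaling to obtain potentials for $q$ and $r$, and computes the remainder of the conjugate function. A marginal with a zero entry has no finite potential, so a limit of optimal plans is then needed. None of these objects occurs in the statement, which suggests a question:
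\begin{quote}
Does the identity follow from the mere fact that $F$ lies above its tangent plane?
\end{quote}

It does. Let $u$ be the slope of that plane at $r$, and let $G$ be the matrix $e^{(u_j-C_{ji})/\gamma}$ with its columns rescaled to have sums $p$. There is a constant $c$ such that, for every $q$ and every plan $\Pi$ with marginals $(q,p)$,
\begin{equation}\label{eq:intro-key}
\gamma\KL(\Pi\Vert G)
=\underbrace{J(\Pi)-F(q)}_{\ge0}+\underbrace{B_F(q,r)}_{\ge0}+\,c.
\end{equation}
Taking $\Pi=G$ gives $c\le0$. Taking $\Pi=\Pi^r$ gives $c=\gamma\KL(\Pi^r\Vert G)$, so $c=0$ and $G=\Pi^r$. Taking $\Pi=\Pi^q$ gives the identity.

\paragraph{Contributions.}
This note does two things.
\begin{enumerate}[leftmargin=1.45em,itemsep=2pt,topsep=3pt]
\item It proves every assertion of \citet[Theorem~2.3]{guo2026} along these lines, including the identity at boundary marginals and the compactness of the ambiguity set.
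\item It recovers from \eqref{eq:intro-key} the two facts on which the earlier derivations rest: the optimal plan is a diagonal scaling of the Gibbs kernel, and its row potential is the gradient of $F$.
\end{enumerate}

Only three general facts are quoted: the existence of a subgradient of a convex function, which is needed to define $B_F$ at all, and the inequalities of Gibbs and Pinsker. No result about transport, matrix scaling, or entropy projections is assumed.

\paragraph{Closest work.}
The theorem in the form proved here is due to \citet{guo2026}. For plans given by potentials, its central identity is older. \citet[Section~4 of the arXiv version]{amari2018} obtain it from the Legendre duality of the exponential family of optimal plans. \citet[Lemmas~3--4 of the arXiv version]{leger2021} derives it, together with the marginal KL bound, by a short computation with the conjugate of the semi-dual. That semi-dual is developed by \citet{cuturi2018}. The case $q=r$ of \eqref{eq:intro-key} is a form of the Pythagorean identity of \citet{csiszar1975}.

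Our ingredients are also classical. Expanding KL against a column-normalized kernel is the Gibbs variational principle. It is applied to entropic OT by \citet{rigollet2018}, and for $u=0$ the matrix $G$ is the raw optimal plan of \citet[Proposition~2.1]{guo2026}. That a subgradient of a value function acts as a Lagrange multiplier is a general principle of convex programming \citep[Sections~28--29]{rockafellar1970}, and our first two substitutions verify an instance of it directly. What we claim is the proof that results from combining them, in which a single expansion both identifies the optimal plan and evaluates the remainder. We do not know of an earlier proof of the theorem in this form.

\section{Supporting planes and the plan-KL identity}

\subsection{Setup and the tangent-centered discrepancy}

Write $\simplex$ for the probability simplex in $\R^m$ and $\simplex^\circ$ for its strictly positive points. Fix $p\in\simplex^\circ$, $\gamma>0$, and $C\in\R^{m\times m}$; the sign of $C$ plays no role. Logarithms are natural, $0\log0=0$, and $\KL(P\Vert Q)=\sum_xP_x\log(P_x/Q_x)$. Let
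\[
\cP=\{\Pi\ge0:\Pi\trans\one=p\},
\qquad
\Gamma(q,p)=\{\Pi\in\cP:\Pi\one=q\}.
\]
For $\Pi\in\Gamma(q,p)$ and $q_j>0$, set $\Pi(i\mid j)=\Pi_{ji}/q_j$.

The minimizer $\Pi^q$ in \eqref{eq:F} exists and is unique, and $F$ is convex on $\simplex$ (Appendix~\ref{app:prelim}). In Guo's notation these are $\Pi_\gamma^{q,p}$ and $F_{\gamma,p}=T_\gamma(\cdot,p)$. For $r\in\simplex^\circ$, let $u$ be any subgradient of $F$ at $r$. By definition, this means that
\begin{equation}\label{eq:B}
B_F(q,r):=F(q)-F(r)-u\trans(q-r)\ge0
\qquad\text{for all }q\in\simplex.
\end{equation}
The \emph{tangent-centered discrepancy} and its ambiguity set are
\[
D_\gamma^{\TC}(q\Vert p)=B_F(q,p),
\qquad
\cU_{\rho,\gamma}^{\TC}(p)=\{q\in\simplex:D_\gamma^{\TC}(q\Vert p)\le\rho\}.
\]
A gradient of a convex function is a subgradient, so \eqref{eq:B} includes the usual Bregman remainder. The theorem will show that the choice of $u$ is immaterial.

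\subsection{The theorem and two by-products}

\begin{theorem}[Plan-KL geometry; Theorem~2.3 of \citealp{guo2026}]\label{thm:main}
For all $q\in\simplex$ and $r\in\simplex^\circ$,
\begin{align}
B_F(q,r)
&=\gamma\KL(\Pi^q\Vert\Pi^r)\label{eq:plan-kl}\\
&=\gamma\KL(q\Vert r)+\gamma\sum_{j:q_j>0}q_j
\KL\bigl(\Pi^q(\cdot\mid j)\,\Vert\,\Pi^r(\cdot\mid j)\bigr)\label{eq:chain}\\
&\ge\gamma\KL(q\Vert r)\ge\frac\gamma2\norm{q-r}_1^2.\label{eq:lower}
\end{align}
With $r=p$, these relations hold for $D_\gamma^{\TC}(q\Vert p)$, which is convex in $q$ and vanishes exactly at $q=p$. For each $\rho\ge0$, the set $\cU_{\rho,\gamma}^{\TC}(p)$ is a nonempty compact convex subset of $\{q:\KL(q\Vert p)\le\rho/\gamma\}$, and $\cU_{0,\gamma}^{\TC}(p)=\{p\}$.
\end{theorem}

The complete proof is in Appendix~\ref{app:main-proof}. It also yields the following known facts, neither of which it assumes.

\begin{proposition}[Scaling and differentiability]\label{prop:byproducts}
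Let $r\in\simplex^\circ$ and let $u$ satisfy \eqref{eq:B}. Then $\Pi^r_{ji}=e^{(u_j+v_i-C_{ji})/\gamma}$ for some $v\in\R^m$. Moreover, $F$ is differentiable at $r$ relative to $\simplex$, with gradient $u$ modulo multiples of $\one$.
\end{proposition}

Every positive square matrix has entries $e^{-C_{ji}/\gamma}$ for some $C$. The first assertion therefore contains the theorem of \citet{sinkhorn1967} that such a matrix can be diagonally scaled to the marginals $(r,p)$.

\section{Relation to earlier proofs}

\paragraph{The conjugate route.}
\citet{amari2018}, \citet{leger2021}, and \citet{guo2026} describe both plans by potentials and work with a Legendre pair. The final computation is brief. To obtain Theorem~\ref{thm:main} from it, however, one must know that the conjugate of the log-partition function is $F$ up to a constant, and that every interior marginal comes from a potential. One must then treat boundary marginals separately. Guo does this through Lemma~A.1 of that paper, the scaling theorem, and continuity of $q\mapsto\Pi^q$.

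\paragraph{The Pythagorean route.}
The shortest alternative that we can assemble from published results avoids conjugates. One quotes the scaling form of $\Pi^r$ and the fact that its row potential is the gradient of $F$ \citep[Chapter~4]{peyre2019}. One then expands $\KL(\Pi^q\Vert\Pi^r)$ in the manner of \citet{csiszar1975}. This reaches boundary $q$, but the work now lies in the two quoted results. The first is usually proved by a convergent iteration, a fixed-point theorem, or an interior-minimum argument followed by first-order conditions; see \citet[Section~3]{idel2016}. The second requires a duality or envelope argument.

\paragraph{The present route.}
We perform the same expansion, but before knowing that the reference plan is optimal or even has row sums $r$. Two substitutions then replace both quoted results. In particular, there is no potential to match with the slope of $F$, because $G$ is built from that slope. Table~\ref{tab:comparison} summarizes the comparison.

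\begin{table}[ht]
\caption{Inputs needed to reach \eqref{eq:plan-kl} on the closed simplex. All three routes use the same chain rule and Pinsker inequality afterwards.}
\label{tab:comparison}
\centering
\small
\vspace{4pt}
\begin{tabular}{@{}lccc@{}}
\toprule
 & Conjugate & Pythagorean & This note\\
\midrule
Existence of scaling potentials & at $q$ and $r$ & at $r$ & no\\
Potential equals gradient of $F$ & yes & yes & no\\
Legendre conjugate of $F$ & yes & no & no\\
Limit of optimal plans at the boundary & yes & no & no\\
\bottomrule
\end{tabular}
\end{table}

\section{Limitations and conclusion}

The plan-KL identity follows from three signs: no plan costs less than the optimum, $F$ lies above its supporting plane, and relative entropy is positive between distinct laws. Equation~\eqref{eq:intro-key} places all three in one formula.

The contribution is a simpler proof of a known theorem. We do not revisit Guo's robust dual, temperature limits, or statistical calibration; the last of these needs more smoothness than Proposition~\ref{prop:byproducts} provides. Like the original, the proof concerns finite supports and finite costs. On infinite spaces a supporting plane need not exist, and finding one would be a separate task.

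\subsubsection*{Reproducibility Statement}
No claim depends on computation. Appendix~\ref{app:prelim} states every quoted fact, and Appendix~\ref{app:proofs} contains the proofs in full.

\appendix

\section{Elementary preliminaries}\label{app:prelim}

We first check that the objects in the theorem are well defined. For $q\in\simplex$, the set $\Gamma(q,p)$ is compact and convex and contains $qp\trans$. The function $J$ is continuous and strictly convex on it, so $\Pi^q$ exists and is unique. For $q,q'\in\simplex$ and $t\in[0,1]$, the plan $t\Pi^q+(1-t)\Pi^{q'}$ has row marginal $tq+(1-t)q'$. Hence
\[
F\bigl(tq+(1-t)q'\bigr)\le J\bigl(t\Pi^q+(1-t)\Pi^{q'}\bigr)\le tF(q)+(1-t)F(q').
\]
A real-valued convex function on a convex subset of $\R^m$ has a subgradient at every relative interior point \citep[Theorem~23.4]{rockafellar1970}. Thus a vector $u$ as in \eqref{eq:B} exists.

For probability vectors $P,Q$ on a finite set, \emph{Gibbs' inequality} states that $\KL(P\Vert Q)\ge0$, with equality only if $P=Q$. \emph{Pinsker's inequality} states that $\KL(P\Vert Q)\ge\frac12\norm{P-Q}_1^2$. See \citet[Theorem~2.6.3 and Lemma~11.6.1]{cover2006}.

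\section{Proofs for the plan-KL geometry}\label{app:proofs}

\subsection{Proof of Theorem~\ref{thm:main}}\label{app:main-proof}

\paragraph{The identity.}
Fix $r\in\simplex^\circ$ and $u$ as in \eqref{eq:B}. Define
\[
G_{ji}=e^{(u_j+v_i-C_{ji})/\gamma},
\qquad\text{where}\quad
e^{v_i/\gamma}=\frac{p_i}{\sum_ke^{(u_k-C_{ki})/\gamma}}.
\]
Then $G$ is strictly positive and belongs to $\cP$. We assume nothing about its row sums.

Let $\Pi\in\cP$. It has total mass one and column sums $p$, so expanding $\log G_{ji}$ gives
$\gamma\KL(\Pi\Vert G)=J(\Pi)+\gamma-u\trans\Pi\one-v\trans p$. Equivalently,
\begin{equation}\label{eq:key}
\gamma\KL(\Pi\Vert G)=\bigl[J(\Pi)-F(\Pi\one)\bigr]+B_F(\Pi\one,r)+c,
\end{equation}
where $c=F(r)+\gamma-u\trans r-v\trans p$ does not depend on $\Pi$. The bracket is nonnegative by \eqref{eq:F}, and the next term is nonnegative by \eqref{eq:B}. Now substitute three plans.
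\begin{enumerate}[leftmargin=1.45em,itemsep=2pt,topsep=3pt]
\item For $\Pi=G$, the left side is zero. Hence $c\le0$.
\item For $\Pi=\Pi^r$, both nonnegative terms vanish. Hence $\gamma\KL(\Pi^r\Vert G)=c\le0$, and Gibbs' inequality forces $c=0$ and $G=\Pi^r$.
\item For $\Pi=\Pi^q$ with any $q\in\simplex$, the bracket vanishes. What remains is \eqref{eq:plan-kl}.
\end{enumerate}

\paragraph{The lower bounds.}
Since $\Pi^r=G$ is positive, every entry with $\Pi^q_{ji}>0$ satisfies
\[
\log\frac{\Pi^q_{ji}}{\Pi^r_{ji}}
=\log\frac{q_j}{r_j}+\log\frac{\Pi^q(i\mid j)}{\Pi^r(i\mid j)}.
\]
Averaging under $\Pi^q$ gives \eqref{eq:chain}. The inequalities of Gibbs and Pinsker then give \eqref{eq:lower}.

\paragraph{The ambiguity set.}
Take $r=p$. The function $D_\gamma^{\TC}(\cdot\Vert p)$ differs from $F$ by an affine function, so it and its sublevel sets are convex. It is zero at $p$ and, by \eqref{eq:lower}, positive elsewhere. Thus $p\in\cU_{\rho,\gamma}^{\TC}(p)$ and $\cU_{0,\gamma}^{\TC}(p)=\{p\}$. Containment in the KL ball also follows from \eqref{eq:lower}. Finally,
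\[
\cU_{\rho,\gamma}^{\TC}(p)=\{\Pi\one:\Pi\in\cP,\ \gamma\KL(\Pi\Vert G)\le\rho\}.
\]
Here $\supseteq$ follows from \eqref{eq:key} with $c=0$, and $\subseteq$ follows from \eqref{eq:plan-kl} on taking $\Pi=\Pi^q$. Because $G$ is positive, $\KL(\cdot\Vert G)$ is continuous on the compact set $\cP$. The ambiguity set is therefore a linear image of a compact set, and so is compact. \qed

\subsection{Proof of Proposition~\ref{prop:byproducts}}

The first assertion is the equality $\Pi^r=G$ proved above. For $q\in\simplex$ close to $r$, the matrix $\Pi=G+(q-r)p\trans$ is positive and belongs to $\Gamma(q,p)$. By \eqref{eq:key} with $c=0$ and the bound $\log x\le x-1$,
\[
0\le F(q)-F(r)-u\trans(q-r)
\le\gamma\KL(\Pi\Vert G)
\le\gamma\sum_{j,i}\frac{(\Pi_{ji}-G_{ji})^2}{G_{ji}}
=O\bigl(\norm{q-r}_2^2\bigr).
\]
Hence $F$ is differentiable at $r$ relative to $\simplex$, and $u$ represents its gradient. \qed

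\section{Statement on the use of language models}

The argument and the text of this note were produced by a language model. They have not been refereed or formally verified.

\end{document}
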